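# Exact Shapley Values with One Unknown Cubic Term Cost (15/4 + o(1))g Coalitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent Shapley estimator adds one cubic term to a quadratic surrogate, takes the term's positive weights from the model's gradients, and is exact, on suitable designs, for games of that form. We determine what exactness costs when the weights are not supplied. For games on $g$ groups that are quadratic plus one unknown term of this kind, the optimal number of noiseless coalition values is $(15/4+o(1))g$. It is $2g+O(1)$ when the weights are known, and $(4+o(1))g$ when coalitions are queried in complementary pairs. With $r=o(g^{2/3})$ unknown terms, exactness on almost every model costs $rg+\Theta(\sqrt r\,g)$ coalition values. If the model is itself a quadratic plus $r$ such cubes, any exact method that reads $B$ values and $G$ gradients at rational masks needs $B+gG\ge rg-r(r+1)/2$. The lower bounds cover adaptive randomized algorithms that succeed with any positive probability when the parameters have a density.

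## 1 Introduction

The Shapley value (Shapley, 1953) assigns $g$ numbers to a game with $2^g$ coalition values. When those values are expensive, one assumes structure and asks how few of them determine the answer. Quadratic games need about $2g$ values and cubic games about $g^2/2$ (Uribarri & Matakos, 2026).

Anonymous (2027) work between these two classes. They extend the quadratic games by one basis function,
$$p_w(y)=\sum_{i<k<l}w_iw_kw_l\,y_iy_ky_l ,$$
with positive weights $w$ read from two gradients of the model. Under an estimability condition on the design, their estimator is exact for a quadratic game plus a multiple of $p_w$. To motivate the gradients, they prove that the game's own endpoint data reduce, modulo quadratic games, to one scalar. That theorem concerns the $2g+2$ coalitions at or next to the two endpoints, and it leaves open what other coalitions can do. At their $g=8$ and smallest budget of $48$, we will see that $32$ fixed coalitions already identify the term.

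**Problem.** *How many queries do exact Shapley values need when the cubic terms are unknown, and how many of these queries can the model's gradients replace?*

Learning $r$ terms means learning $rg$ parameters, but the attribution has only $g$ coordinates, so counting parameters gives no bound beyond $g$. An algorithm might skip most of the learning. For large $r$ it certainly can, since $g^2/2+O(g)$ values suffice for all cubic games, which have about $g^3/6$ parameters.

### 1.1 Our Results

Theorem 1 shows that skipping has a price. If the queries leave $n$ directions of one term unresolved, they must supply $\binom n2$ independent measurements of quadratic forms.

Theorem 2 settles one term to leading order. All rows below concern exactness on every game of the stated class.

| Games | Lower bound | Upper bound |
|---|---|---|
| Quadratic plus one term, weights known | $2g$ | $2g+2$ |
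| Quadratic plus one term, weights unknown | $\frac{15}4g-O(\sqrt g)$ | $\frac{15}4g+O(1)$ |
| The same, complement-paired queries | $4g-O(\sqrt g)$ | $4g$ |

The first row follows from earlier work, and the other two are new. Knowing the weights is therefore worth $(7/4+o(1))g$ coalition values, and pairing is suboptimal for large $g$.

Theorem 3 treats $r$ terms. When $r\to\infty$ and $r=o(g)$, explaining almost every model costs $(1+o(1))rg$ coalition values, which is the number of cubic parameters. In the same range $(1+o(1))r$ gradients and $O(r)$ values can replace them, and this number of gradients is optimal. For exactness on every model, the number of coalition values is $\Theta(g\min\{r,g\})$.

### 1.2 Related Work

Hu & Wang (2023) give exact rules for games of bounded interaction order. The closest precedent is Uribarri & Matakos (2026), who prove the lower bound $\binom g2+g+1$ for cubic games and give a rule with $\binom g2+2g+2$ coalitions. Their argument adds to the game a second game that vanishes on all queries, so it needs a linear class. Our classes are not linear. At $r=g-1$ our bound is already $\binom g2$, on a class with only $O(g^2)$ parameters.

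PolySHAP and OddSHAP explain why complementary pairs remove even interactions (Fumagalli et al., 2026a;b). Tensor-network explainers fit a low-rank surrogate and compute its Shapley values (Heidari & Rabusseau, 2026). Theorem 3 shows that, for exact recovery in our class with $r=o(g)$ large, fitting first loses nothing to leading order.

Several tools are borrowed. Differentiating a family of tangent spaces is classical in the study of secant varieties (Chiantini & Ciliberto, 2002). The constant $15/4$ uses the Kneser theorem of Mirandola & Zémor (2015). The term $\sqrt r\,g$ uses Petridis's (2012) proof of the Plünnecke inequality in a form for subspaces, as in Lecouvey (2014). The upper bounds use ideas of Birch (1963), De Lathauwer (2006) and Heintz & Schnorr (1980), credited where they occur.

## 2 Exact Queries for Low-Rank Cubic Games

### 2.1 Games and Models

Let $N=[g]$. A game $v$ has dividends $\mu(A)$ defined by $v(S)=\sum_{A\subseteq S}\mu(A)$, and its Shapley value is $\phi_i(v)=\sum_{A\ni i}\mu(A)/|A|$. Let $\mathcal M_r$ be the class of models
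$$f(\theta)=b(\theta)+\sum_{j=1}^r(a_j^\top\theta)^3,\qquad \theta\in[0,1]^g, \tag{1}$$
where $b$ is any polynomial of degree at most two. Each $a_j$ is a real multiple of a strictly positive vector $w_j$, so it is zero or has coordinates of one strict sign.

The model defines the game $v(S)=f(\mathbf 1_S)$, and we write $\phi(f)=\phi(v)$. The triple dividends are
$$\mu(\{i,k,l\})=6\sum_j a_{ji}a_{jk}a_{jl}. \tag{2}$$
These games are therefore exactly the quadratic games plus linear combinations of $r$ functions $p_{w_j}$. For $r=1$, Equation (1) has the form of the Hermite interpolant of Anonymous (2027).

### 2.2 Queries

A *value query* returns $f(\theta)$ at a mask with rational coordinates. It is a *coalition query* if the mask is Boolean. A *gradient query* returns $\nabla f$ at a mask whose value has been queried.

An algorithm is a measurable procedure, possibly adaptive and randomized, that makes at most $B$ value queries and $G$ gradient queries on every run. Arithmetic and answers are exact. The algorithm is *exact with positive probability* if it returns $\phi(f)$ with positive probability when $(b,a_1,\dots,a_r)$ is drawn from some distribution with a Lebesgue density. This is weaker than exactness on every model, or on almost every model.

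### 2.3 What Exactness Forces

Use centered coordinates $x=2\theta-\mathbf 1$, in which the coalitions are $\{\pm1\}^g$. Let $P_{\le k}$ be the polynomials of degree at most $k$. Let $V$ be the linear forms in $x$, identified with their coefficient vectors. A product of subspaces means the span of the products, so $V^2$ is the space of quadratic forms.

Halving each $a_j$ and absorbing lower-order terms into $b$ turns Equation (1) into $f=b+\sum_ja_j^3$ with $a_j\in V$. This change of parameters preserves null sets.

By symmetry and efficiency, the monomial $\prod_{i\in A}x_i$ gives each member of $A$ the Shapley value $2/|A|$ if $|A|$ is odd, and zero if $|A|$ is even. Hence $\phi$ depends only on the odd part of a game. For $b\in P_{\le2}$, it is twice the linear part, so
$$b(x)-b(-x)=\langle\phi(b),x\rangle. \tag{3}$$
A fixed list of queries defines a linear *measurement map* $E:P_{\le3}\to\mathbb R^m$ with $m\le B+gG$.

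**Theorem 1 (Unresolved directions).** *Suppose an algorithm is exact with positive probability on $\mathcal M_r$. Then there are one of its query lists, with measurement map $E$, forms $a_1,\dots,a_r\in V$, and an integer $0\le n\le g$ such that the following hold for $T=P_{\le2}+\sum_ja_j^2V$.*

*(i) Every $f\in T$ with $Ef=0$ has $\phi(f)=0$.*

*(ii) $\dim E(T)\ge\dim E(P_{\le2})+r(g-n)$.*

*(iii) $\dim E(V^2)\ge\binom n2$.*

The space $T$ is the tangent space of the class, and $n$ counts the directions in which one term can move undetected. Appendix A shows that the queries must then determine the Shapley value of every cubic form in those directions, which forces part (iii).

## 3 One Unknown Cubic Term

The endpoint scalar of Anonymous (2027) can be read from $2g+2$ coalitions, and on a cubic game it equals
$$D(v)=v(N)-v(\varnothing)-\tfrac12\sum_k\big[v(\{k\})-v(\varnothing)+v(N)-v(N\setminus k)\big]=-\tfrac12\sum_{|A|=3}\mu(A). \tag{4}$$
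If $w$ is known, $D(v)$ gives the coefficient of $p_w$, and Equation (3) gives the rest from the same coalitions. Quadratic games alone need $2g$ values (Uribarri & Matakos, 2026, Theorem 1). This proves the first row of the table.

**Theorem 2 (The cost of one term).** *Consider $\mathcal M_1$ with coalition queries only.*

*(i) Every algorithm that is exact with positive probability has $B\ge\frac{15}4g-5\sqrt g-2$.*

*(ii) For $g\ge12$, a deterministic adaptive algorithm with $B\le\frac{15}4g+173$ is exact on every model.*

*(iii) If the queried set is always closed under complementation, the bound in (i) improves to $B\ge4g-4\sqrt g-2$.*

*(iv) For $g\ge4$, a fixed set of at most $4g$ coalitions, closed under complementation, determines $\phi(f)$ for every model.*

The design in (ii) is a union of four-dimensional cubes. On each cube a cubic game has $4$ linear, $7$ even and $4$ cubic coefficients. Thus $15$ values resolve four coordinates of the weights and four of the attribution. The lower bound shows that this ratio of $7$ even to $8$ odd dimensions is the best possible. Appendix B gives the proof.

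## 4 Several Terms and Gradient Queries

**Theorem 3 (The cost of $r$ terms).** *Consider $\mathcal M_r$ with $r\ge1$.*

*(i) Every algorithm that is exact with positive probability has*
$$B+gG\ge rg-\frac{r(r+1)}2 .$$

*(ii) If it uses only coalition queries and $r\le g/100$, then $B\ge rg+\frac18\sqrt r\,g-r^2$.*

*(iii) If $r\le g/100$, a fixed set of $rg+O(\sqrt r\,g)$ coalitions determines $\phi(f)$ for almost every model. So do $r+O(\sqrt r)$ gradient queries and $O(r)$ value queries at fixed coalitions.*

*(iv) A fixed set of $O(rg)$ coalitions determines $\phi(f)$ for every model.*

*All implied constants are absolute.*

In part (i), each gradient lowers the required number of values by $g$, the cost of one term. Parts (ii) and (iii) match in their second-order term when $r=o(g^{2/3})$.

The order $\Theta(g\min\{r,g\})$ for exactness on every model follows for $g\ge2$. The lower bound is (i), applied to the subclass with $\min\{r,g-1\}$ terms. The upper bound is the better of (iv) and the cubic rule of Uribarri & Matakos. Appendix C proves the theorem.

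## 5 Discussion

Coalition values can choose a cubic term, and the choice raises the cost of exactness by a factor tending to $15/8$. For many terms, as long as $r=o(g)$, exact attribution is as expensive as learning all their weights. In that range two endpoint gradients leave the leading-order cost unchanged.

These results concern exact recovery from noiseless answers. They do not bound the approximation error of sensitivity-informed regression on trained networks, and we make no claim about the numerical stability of our designs. For several terms, the leading constant remains open when $r$ is a fixed fraction of $g$ below one, and when exactness is required on every model.

## A Unresolved Directions

This appendix proves Theorem 1.

### A.1 Proof of Part (i)

By Fubini's theorem, fix the random seed so that the algorithm succeeds on a parameter set of positive measure. There are countably many query lists. Hence on some measurable set $\mathcal S$ of positive measure, the algorithm issues one fixed list and succeeds. Let $E$ be the measurement map of that list. Two models in $\mathcal S$ with equal measurements have equal Shapley values.

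Put $F(b,a_1,\dots,a_r)=b+\sum_ja_j^3$. The image of its differential is $T$. Write $T_j=P_{\le2}+\sum_{i\le j}a_i^2V$, so that $T_r=T$. Call $(a_1,\dots,a_r)$ *generic* if each $\dim E(T_j)$, and also $\dim(E,\phi)(T)$, takes its maximum over all tuples. The generic tuples form an open set with null complement, because each condition says that some nonzero polynomial minor does not vanish.

Let $\rho$ be the generic value of $\dim E(T)$, and suppose that the generic value of $\dim(E,\phi)(T)$ is larger. Near any generic parameter, choose $\rho$ components of $E\circ F$ and one component of $\phi\circ F$ with independent differentials, and complete them to local coordinates.

Since $\rho$ is the maximal rank, $E\circ F$ depends only on the first $\rho$ coordinates in a small box. So $\mathcal S$ meets each line parallel to axis $\rho+1$ in at most one point of the box, and it is null there. Countably many boxes cover the generic parameters, which contradicts the choice of $\mathcal S$.

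The two dimensions therefore agree, and (i) holds at every generic tuple.

### A.2 Proof of Part (ii)

Fix a generic tuple, put $U=T_{r-1}$, and define
$$L(a)=\{\ell\in V: E(a^2\ell)\in E(U)\},\qquad L=L(a_r),\qquad n=\dim L .$$
Then $\dim E(T)-\dim E(U)=g-n$. For $1\le j\le r$, maximality of $\dim E(T_j)$ and the inclusion $T_{j-1}\subseteq U$ give
$$\dim E(T_j)-\dim E(T_{j-1})\ \ge\ \dim E(T_{j-1}+a_r^2V)-\dim E(T_{j-1})\ \ge\ g-n .$$
Summing over $j$ proves (ii).

### A.3 Proof of Part (iii)

Let $L^3$ be the span of the products of three elements of $L$.

**Lemma A.1.** *If $f\in L^3$ and $Ef=0$, then $\phi(f)=0$.*

*Proof.* Put $K=\ker E\cap\ker\phi\subseteq P_{\le3}$. For $a$ near $a_r$, the tuple $(a_1,\dots,a_{r-1},a)$ is generic. So $L(a)$ is the kernel of a matrix of constant rank that depends polynomially on $a$. Each $\ell\in L$ therefore extends to a smooth function $\ell(a)\in L(a)$.

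By definition of $L(a)$, the polynomial $a^2\ell(a)$ differs from an element of $U$ by an element of $\ker E$. That difference lies in $U+a^2V$, so part (i) puts it in $K$. Thus
$$a^2\ell(a)\in U+K\qquad\text{for all $a$ near }a_r .$$
The space $U+K$ does not depend on $a$, so it contains all derivatives of the left side. We evaluate these at $a=a_r$ and write subscripts for directional derivatives of $\ell(a)$.

One derivative along $c\in V$ gives $2ac\ell+a^2\ell_c\in U+K$. Since $T=U+a^2V$,
$$a\,c\,\ell\in T+K\qquad\text{for all }c\in V,\ \ell\in L. \tag{A.1}$$
A second derivative along $d\in V$ gives
$$2cd\ell+2a\,\ell_d\,c+2a\,\ell_c\,d+a^2\ell_{cd}\in U+K .$$
Now take $c,d\in L$. The two middle terms lie in $T+K$ by Equation (A.1), applied with $c$ or $d$ in the role of $\ell$. The last term lies in $T$. Hence $cd\ell\in T+K$, and $L^3\subseteq T+K$.

Finally, write $f\in L^3$ as $t+k$ with $t\in T$ and $k\in K$. If $Ef=0$, then $Et=0$. Part (i) gives $\phi(t)=0$, and so $\phi(f)=0$. ∎

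Let $L_0$ consist of the forms in $L$ whose coefficients sum to zero, so $\dim L_0\ge n-1$. On the cube,
$$\ell^3=\sum_i\big(3\ell_i\|\ell\|^2-2\ell_i^3\big)x_i+6\sum_{i<j<k}\ell_i\ell_j\ell_k\,x_ix_jx_k .$$
For $\ell\in L_0$, the sum of $\ell_j\ell_k$ over the pairs avoiding $i$ is $\ell_i^2-\frac12\|\ell\|^2$. The Shapley values of monomials from Section 2.3 then give
$$\phi_i(\ell^3)=2\big(3\ell_i\|\ell\|^2-2\ell_i^3\big)+4\ell_i\big(\ell_i^2-\tfrac12\|\ell\|^2\big)=4\|\ell\|^2\ell_i .$$
Polarize this identity. For $c\in L_0$ and $q=x^\top Mx$, with $M$ symmetric and with range in $L_0$,
$$\phi(qc)=\tfrac43\big((\operatorname{tr}M)\,c+2Mc\big). \tag{A.2}$$

Suppose $Eq=0$. Every mask with a gradient query also has a value query, so the product rule gives $E(qc)=0$. Lemma A.1 and Equation (A.2) then give $2M=-(\operatorname{tr}M)I$ on $L_0$. Taking traces yields $(\dim L_0+2)\operatorname{tr}M=0$, and so $M=0$.

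Thus $E$ is injective on a subspace of $V^2$ of dimension $\binom{\dim L_0+1}2\ge\binom n2$. This proves (iii). ∎

## B One Unknown Cubic Term

This appendix proves Theorem 2.

### B.1 Products on a Set of Coalitions

Suppose only coalitions are queried, and let $\Omega\subseteq\{\pm1\}^g$ be the query set from Theorem 1. In Appendices B.1, B.2 and C.2 we identify polynomials with their restrictions to $\Omega$. All dimensions there are taken in the algebra $\mathbb R^\Omega$.

Since $x_1^2=1$, the space $P_{\le2}$ restricts to $V+V^2$. For a linear form $\ell$ and a quadratic form $q$, we have $\phi(\ell+q)=2\ell$. Theorem 1(i) therefore forces $\dim V=g$ and $V\cap V^2=0$. Parts (ii) and (iii) become
$$B\ge g+\dim V^2+r(g-n),\qquad \dim\Big(V+\sum_ja_j^2V\Big)\ge g+r(g-n),\qquad \dim V^2\ge\binom n2. \tag{B.1}$$

For a subspace $W\subseteq\mathbb R^\Omega$, let $\operatorname{St}(W)=\{h:hW\subseteq W\}$. Theorem 3.3 of Mirandola & Zémor (2015) states that nonzero subspaces $X,Y$ of $\mathbb F^m$, over any field $\mathbb F$ and with the coordinatewise product, satisfy
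$$\dim XY\ge\dim X+\dim Y-\dim\operatorname{St}(XY).$$

**Lemma B.1.** *For every nonempty $\Omega\subseteq\{\pm1\}^g$ and every $a\in V$,*
$$\dim(V+a^2V)\le\tfrac87\dim V^2 .$$

*Proof.* The stabilizer of $V^2$ is a subalgebra containing $1$. It is therefore spanned by the indicators of the parts $\Omega_\alpha$ of a partition of $\Omega$. Let $V_\alpha$ be the restriction of $V$ to $\Omega_\alpha$, and put $d_\alpha=\dim V_\alpha$.

Then $V^2=\bigoplus_\alpha V_\alpha^2$, and only constants stabilize $V_\alpha^2$ in $\mathbb R^{\Omega_\alpha}$. The cited theorem gives $\dim V_\alpha^2\ge2d_\alpha-1$. Since $V+a^2V\subseteq\bigoplus_\alpha(V_\alpha+a^2V_\alpha)$, it suffices to prove the inequality on each part.

If $d_\alpha\ge4$, then
$$\dim(V_\alpha+a^2V_\alpha)\le2d_\alpha\le\tfrac87(2d_\alpha-1)\le\tfrac87\dim V_\alpha^2 .$$

If $d_\alpha\le3$, choose a basis $z_1,\dots,z_{d_\alpha}$ of $V_\alpha$ among the coordinate functions, so that $z_i^2=1$. The space $V_\alpha+a^2V_\alpha$ lies in the span of the squarefree monomials of odd degree in these variables. Multiplication by $z_1$ is injective. It sends each such monomial to a squarefree one of even degree, which is $0$ or $2$ because there are at most three variables. The image lies in $V_\alpha^2$, so $\dim(V_\alpha+a^2V_\alpha)\le\dim V_\alpha^2$. ∎

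### B.2 Proof of Parts (i) and (iii)

Take $r=1$. Equation (B.1) and Lemma B.1 give $\dim V^2\ge\frac78(2g-n)$, and hence
$$B\ge(2g-n)+\dim V^2\ge\tfrac{15}8(2g-n).$$
We may assume $B\le15g/4$. Then $\binom n2\le B-g\le11g/4$, so $n\le1+\sqrt{11g/2}$. Substituting gives $B\ge\frac{15}4g-5\sqrt g-2$, which is (i).

Now suppose $\Omega$ consists of $p$ complementary pairs. The odd functions on $\Omega$ have dimension $p$, and so do the even ones. Since $V+a_1^2V$ is odd and $V^2$ is even, Equation (B.1) gives $p\ge2g-n$ and $p\ge\binom n2$. We may assume $p\le2g$, and then $n\le1+2\sqrt g$. Hence $B\ge2p\ge4g-4\sqrt g-2$, which is (iii). ∎

### B.3 Proof of Part (ii)

Write $f=b+a^3$ in centered coordinates, and let $a(Q)=\sum_{k\in Q}a_k$. Put $h=\lfloor g/4\rfloor\ge3$, and partition $N$ into sets $Q_1,\dots,Q_4$ of size at least $h$. Choose distinct groups $k_{i1},\dots,k_{ih}\in Q_i$. At most three groups are left over. Define
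$$u_{i0}=\mathbf 1_{Q_i},\qquad u_{it}=\mathbf 1_{Q_i}-2e_{k_{it}}\quad(1\le t\le h).$$
*Block* $t$ consists of the sixteen coalitions $\sum_{i=1}^4\epsilon_iu_{it}$ with $\epsilon\in\{\pm1\}^4$. Query any fifteen coalitions of each block $t=0,\dots,h$.

On a block, $f$ has degree at most three in $\epsilon$. Its coefficient of $\epsilon_1\epsilon_2\epsilon_3\epsilon_4$ vanishes, so fifteen values determine the sixteenth. With $z_i=\langle a,u_{it}\rangle$, the four cubic coefficients are $6z_iz_jz_l$. If none vanishes, they determine $z$ through
$$z_1^3=\frac{(z_1z_2z_3)(z_1z_2z_4)(z_1z_3z_4)}{(z_2z_3z_4)^2}$$
and the three analogous identities.

*Recovering $a$.* The coordinates of $a$ are all zero or have one strict sign. Block $0$ therefore either shows that $a=0$ or gives the four nonzero sums $a(Q_i)$. Suppose the latter holds.

In block $t\ge1$ we have $z_i=a(Q_i)-2a_{k_{it}}$. For each $i$ this vanishes for at most one $t$, because $Q_i$ has at least three members. So all but at most four blocks reveal their four coordinates of $a$. The algorithm recognizes the other blocks by a vanishing cubic coefficient.

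At most $16+3=19$ coordinates remain. For each remaining $k$, choose two parts $Q_i,Q_j$ that do not contain it, and query the eight unions of $\{k\}$, $Q_i$ and $Q_j$. By Equation (2), their alternating sum is a fixed nonzero multiple of $a_k\,a(Q_i)\,a(Q_j)$, which gives $a_k$.

*Recovering $\phi(b)$.* Subtracting $a^3$ gives $b$ on all blocks. Each block is closed under $x\mapsto-x$ and spans its four vectors $u_{it}$. Equation (3) therefore gives every $\langle\phi(b),u_{it}\rangle$. Since $u_{i0}-u_{it}=2e_{k_{it}}$, this gives $\phi_k(b)$ for all groups except those left over. For each of those, query $\{k\}$ and $N\setminus k$, and use Equation (3) together with $\varnothing$ and $N$ from block $0$.

The algorithm returns $\phi(b)+\phi(a^3)$. It uses at most $15(h+1)+19\cdot8+6\le\frac{15}4g+173$ queries. ∎

### B.4 Proof of Part (iv)

Use the coordinates of Equation (1), and write $a$ for its single vector. Query $\varnothing$, all singletons, the pairs $\{1,k\}$ for $k\ge2$, and the complements of these sets. This is at most $4g$ coalitions.

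For distinct $k,l\ge2$, put $\mu_{kl}=\mu(\{1,k,l\})=6a_1a_ka_l$. The mixed difference of $v$ in groups $1$ and $k$ equals $\mu(\{1,k\})$ at the empty coalition. At the full coalition it equals $\mu(\{1,k\})+\sum_l\mu_{kl}$. We therefore observe the row sums $c_k=\sum_l\mu_{kl}$. They vanish if $a=0$ and otherwise have the sign of $a$, so we may assume that $a$ is positive.

The row sums determine the $\mu_{kl}$, by the uniqueness argument for log-linear models (Birch, 1963). Suppose a positive $a'$ has the same row sums. Then $\log(\mu_{kl}/\mu'_{kl})=\gamma_k+\gamma_l$, where $\gamma_k=\log(a_k/a_k')+\frac12\log(a_1/a_1')$. Hence
$$\sum_{2\le k<l}(\mu_{kl}-\mu'_{kl})\log\frac{\mu_{kl}}{\mu'_{kl}}=\sum_{k\ge2}\gamma_k(c_k-c'_k)=0 .$$
Each summand on the left is nonnegative, so $\mu_{kl}=\mu'_{kl}$ for all $k,l$.

Since $g\ge4$, the $\mu_{kl}$ give all ratios $a_k/a_2$ for $k\ge2$, and also $a_1a_2^2$. Equation (4) gives the sum of all triple dividends. Removing those that contain group $1$ leaves a known positive multiple of $a_2^3$. This determines $a$. Equation (3), applied to the empty coalition and the singletons, then gives $\phi(b)$. ∎

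## C Several Terms and Gradient Queries

This appendix proves Theorem 3.

### C.1 Proof of Part (i)

Theorem 1 and the inclusion $V^2\subseteq P_{\le2}$ give
$$B+gG\ \ge\ \binom n2+r(g-n)\ =\ rg-\frac{r(r+1)}2+\frac{(n-r)(n-r-1)}2 .$$
The last term is nonnegative because $n-r$ is an integer. ∎

### C.2 Proof of Part (ii)

We work in $\mathbb R^\Omega$ as in Appendix B.1, and put $d=\dim V^2$. The next proof follows Petridis (2012).

**Lemma C.1.** *There is a subspace $Z\subseteq V$ with $\dim Z\ge g/2$ and $\dim ZV^2\le4d^2/g$.*

*Proof.* Let $Y\subseteq V$ have dimension at least $g/2$. Choose a nonzero subspace $X\subseteq Y$ minimizing $\kappa=\dim XV/\dim X$. Comparison with $Y$ itself gives $\kappa\le2d/g$.

We claim that $\dim XVC\le\kappa\dim XC$ whenever $C$ is spanned by coordinate functions. This is clear for $C=0$. Adjoin a coordinate $z$, which is invertible in $\mathbb R^\Omega$, and put $C'=C+\mathbb Rz$ and $X'=\{u\in X:uz\in XC\}$. Then
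$$\dim XC'=\dim XC+\dim X-\dim X' .$$
Moreover $X'Vz\subseteq XVC\cap XVz$, and minimality gives $\dim X'V\ge\kappa\dim X'$. By induction,
$$\dim XVC'\le\dim XVC+\dim XV-\dim X'V\le\kappa\dim XC' ,$$
which proves the claim. Taking $C=V$ gives $\dim XV^2\le\kappa^2\dim X$.

Start from $Z=0$. While $\dim Z<g/2$, take for $Y$ a complement of $Z$ in $V$, and add the resulting $X$ to $Z$. At the end, $\dim ZV^2\le(2d/g)^2\dim Z\le4d^2/g$. ∎

Suppose first that $n\le g/4$. Equation (B.1) and Lemma C.1 give
$$\tfrac34rg\le\dim\sum_ja_j^2V\le\dim ZV^2+r(g-\dim Z)\le\frac{4d^2}g+\frac{rg}2 ,$$
so $d\ge\frac14\sqrt r\,g$. Average this with $d\ge\binom n2$ and use Equation (B.1) again to obtain
$$B\ge rg+\tfrac18\sqrt r\,g+\Big(g-\frac n4\Big)+\Big(\frac{n^2}4-rn\Big)\ge rg+\tfrac18\sqrt r\,g-r^2 .$$

Suppose instead that $n>g/4$. Since $g\ge100r\ge100$, we have $B\ge\binom n2\ge0.03g^2\ge\frac98rg$, which is also enough. ∎

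### C.3 Proof of Part (iii)

We recover the terms as the rank-one matrices in a span of slices, as in De Lathauwer (2006). Uniqueness comes from the generalized trisecant lemma (Chiantini & Ciliberto, 2002, Proposition 2.6). It states that if $X$ is an irreducible nondegenerate complex projective variety of codimension at least $r$, then the span of $r$ general points of $X$ meets $X$ only in those points. The rank-one $s\times s$ matrices form such a variety, of codimension $(s-1)^2$.

Use the coordinates of Equation (1), and put $s=\lceil\sqrt r\rceil+1$. Partition $N$ into $I$, $J$ and $R$ with $|I|=|J|=s$. The hypothesis gives $|R|\ge r+2$. Call $A\subseteq I\cup J$ a *core* if it has at most one member in each of $I$ and $J$. There are $(s+1)^2$ cores.

Query $A$ and $A\cup\{k\}$ for every core $A$ and every $k\in R$. By Equation (2), we obtain the matrices
$$M_k=\big(\mu(\{p,q,k\})\big)_{p\in I,\,q\in J}=6\sum_ja_{jk}\,a_j^I(a_j^J)^\top\qquad(k\in R),$$
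where superscripts denote restrictions of $a_j$.

For almost every model the vectors $a_j^R$ are linearly independent, and so are the matrices $a_j^I(a_j^J)^\top$. The $M_k$ then span the same space as these $r$ matrices. By the trisecant lemma, for almost every model these are its only rank-one elements up to scale. Expanding the $M_k$ in that basis gives each tensor $a_j^I\otimes a_j^J\otimes a_j^R$, up to the order of the terms. Thus
$$a_j=(\sigma_ju_j,\ \tau_ju'_j,\ \gamma_jz_j),$$
with known vectors $u_j,u'_j,z_j$ and a known nonzero product $\sigma_j\tau_j\gamma_j$.

Fix $p\in I$, distinct $k,l\in R$, and $r$ further groups $i\in R$. With at most $16r$ more queries, obtain
$$\mu(\{k,l,i\})=6\sum_j\gamma_j^3\,z_{jk}z_{jl}z_{ji},\qquad \mu(\{p,k,i\})=6\sum_j\sigma_j\gamma_j^2\,u_{jp}z_{jk}z_{ji}.$$
For almost every model these are invertible $r\times r$ linear systems in the unknowns $\gamma_j^3$ and $\sigma_j\gamma_j^2$. They give $\gamma_j$ and $\sigma_j$, hence $\tau_j$, and so every $a_j$.

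Finally, Equation (3) gives $\phi(b)$ from $2g+2$ coalitions. The total is at most
$$(s+1)^2g+16r+2g+2=rg+O(\sqrt r\,g).$$

With gradient queries, replace the coalitions $A\cup\{k\}$ by one gradient at each core. The gradient of $b$ is affine, so
$$\partial_kf(e_p+e_q)-\partial_kf(e_p)-\partial_kf(e_q)+\partial_kf(0)=6\sum_ja_{jp}a_{jq}a_{jk}.$$
This gives the same matrices $M_k$, and the same $16r$ values complete the recovery of the $a_j$. One more gradient, at the full mask, gives $\phi(b)=\frac12(\nabla b(0)+\nabla b(\mathbf 1))$. Thus $G=(s+1)^2+1$ and $B\le G+16r$ suffice. ∎

### C.4 Proof of Part (iv)

This is a hitting-set argument in the manner of Heintz & Schnorr (1980). In centered coordinates, the odd part of the difference of two models has the form $\ell+\sum_{j\le2r}c_j^3$ with $\ell,c_j\in V$. This family has $e=(2r+1)g$ parameters, and its value at each coalition is a polynomial of degree at most three in them.

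Any $k$ polynomials of degree at most three in $e$ variables have at most $\binom{3k+e}{e}$ zero patterns (Rónyai et al., 2001). If the supports of the family shatter $k$ coalitions, then $2^k\le\binom{3k+e}e$, which forces $k=O(e)$. The supports therefore have VC dimension $O(rg)$.

A nonzero multilinear polynomial of degree at most three is nonzero on at least one eighth of the cube. By the ε-net theorem (Haussler & Welzl, 1987), for a set system of VC dimension $k$ and any probability measure, some $O(k)$ points meet every member of measure at least $1/8$. Hence some set of $O(rg)$ coalitions meets every nonempty support.

Query those coalitions and their complements. Two models that agree on these queries have odd parts that agree on the whole cube, and so they have the same Shapley value. ∎
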